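# Pricing with a Lossy Embedding: The Optimal Regret Exponent When One Feature Is Omitted

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned embedding rarely retains everything that drives willingness to pay. We study pricing with binary feedback when the embedding has intrinsic dimension $m$, the valuation is $\beta$-Hölder in it, and one omitted scalar feature moves the valuation by at most $\eta$. The noise is additive, is shared by all buyers, and has a bounded $s$-Hölder density, $0\le s\le1$. Regret is measured against the best price given the embedding. For every fixed $\eta>0$, we show that the minimax regret is $T^{\kappa_s}$ up to logarithmic factors, where

$$\kappa_s=\max\left\{\frac{m+\beta}{m+2\beta},\ \frac{m+(2+s)\beta}{m+(3+2s)\beta}\right\}.$$

At $s=0$ this is the exponent of Intrinsic-VAPE, which was conjectured to be optimal for lossless embeddings. The lower bound holds even when the seller knows the noise law. It applies to i.i.d. contexts from any $m$-regular distribution, provided the constant in the noise assumption exceeds an absolute threshold. The upper bound allows unknown noise and adaptive contexts, and requires known smoothness parameters. With known noise and $\eta=0$, the first exponent in the maximum is attainable. Thus, for known noise and $s<\beta/m$, an arbitrarily small omission raises the minimax exponent.

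## 1 Introduction

Platforms compress what they know about a buyer into an embedding and set prices from it. Compression is attractive because nonparametric regret grows with the dimension of the context. It also discards information, so buyers with the same embedding may differ in ways the seller never observes. We ask what this loss does to the speed of learning.

Our starting point is the VAPE method of Tullii, Gaucher, Merlis and Perchet [2] and its extension to doubling metrics, Intrinsic-VAPE [1]. Both estimate a valuation level in each region of the context space, and then pool all regions to learn one demand curve. When the noise has a Lipschitz distribution function, the stated regret is $\tilde O(T^{(m+2\beta)/(m+3\beta)})$. Open Problem I of [1] conjectures that this exponent is optimal. Section 7.2 of [1] considers an imperfect learned metric and treats its error as extra bias, which must decay for the guarantee to survive.

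We connect the two questions. We keep the representation error fixed and compare the seller with an oracle that uses the same embedding. The optimal exponent then turns out to depend on the smoothness $s$ of the noise density.

Our first contribution is a lower bound. Under the noise assumption of [1], one omitted feature with arbitrarily small influence makes the conjectured exponent exact, even if the noise law is known. The usual construction hides a narrow bump on a flat revenue curve [3], independently in each context cell [4]. We cannot draw such bumps freely, because every demand curve must be a mixture of shifts of one known curve. Instead we spread a faint pattern over the whole range of the omitted feature and put a matching pattern in the noise density. Convolution focuses the two into narrow peaks at a hidden location. This is the principle of pulse compression in radar, and the patterns are the classical Golay–Rudin–Shapiro sequences [5].

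Our second contribution is a policy that matches the lower bound for every $s$. With a smooth noise density, the revenue *difference* between two nearby prices varies across contexts much more slowly than either revenue does. The policy runs a tournament in which nearby prices are compared on large context cells and distant prices on small ones. It improves on the Intrinsic-VAPE exponent for every $s>0$, and saves a full dimension once $s\ge\beta/m$. It never estimates a valuation level or the noise law.

The closest bounds without shape restrictions use smoothness in context and smoothness in price separately. This gives the exponent $(m+2\beta)/(m+3\beta)$ for revenue that is Lipschitz in price [4], and $(2m+3\beta)/(2m+5\beta)$ for twice-smooth revenue. Han et al. [6] prove both optimal in a model of pricing and inventory. Our $\kappa_1$ is strictly smaller than the second exponent, because additive valuation noise couples the two kinds of smoothness. At $m=0$, our formula gives the known exponent $(2+s)/(3+2s)$ for pricing without contexts [7] or with linear valuations [8]. Faster nonparametric rates are known when revenue falls quadratically around a unique optimum [9, 10], which we do not assume. Lykouris et al. [11] study unobserved heterogeneity with finitely many linear types.

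The policy borrows several ideas. Trading resolution in one variable against another is the principle of sparse grids [12]. Binary trees of comparisons over an action interval appear in [13], randomization that cancels a context effect in [14], and staged elimination in [15]. What we add is a way to share comparisons among context cells of different sizes while posting only prices that are already nearly optimal.

We do not decide the conjecture of [1] in its literal form, where nothing is omitted and the noise density is unknown and merely bounded. We also do not determine how the regret depends on $\eta$.

**Roadmap.** Section 2 gives the model, and Section 3 derives the structure that survives an omission. Section 4 describes the policy. Section 5 states the theorems, and Section 6 proves them. Sections 7 and 8 discuss extensions and open problems.

## 2 Model

### 2.1 Posted prices with an omitted feature

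Contexts lie in a metric space $(\mathcal X,\rho)$. For some $m>0$ and all $0<r\le1$, the space can be covered by $C_0r^{-m}$ balls of radius $r$. Every bounded space of doubling dimension $m$ has this property.

In round $t$ the seller sees $x_t\in\mathcal X$, which may depend on the past. It posts $p_t\in[0,1]$ and observes $o_t=\mathbf 1\{p_t\le y_t\}$, where

$$y_t=g(x_t,u_t)+\xi_t\in[0,1].$$

The omitted feature $u_t$ is uniform on $[0,1]$, and the noise $\xi_t$ has density $f$. Both are drawn afresh in each round, independently of each other, the past, $x_t$ and $p_t$. Neither is observed. We write $D(z)=\mathbb P(\xi\ge z)$. We do not center the noise, since its mean can be moved into $g$.

### 2.2 Regularity

Fix $\beta\in(0,1]$, $s\in[0,1]$, $\eta\ge0$, $L_g>0$ and $L_\xi\ge1$. We assume:

- **(A1)** $|g(x,u)-g(x',u)|\le L_g\,\rho(x,x')^\beta$.
- **(A2)** $|g(x,u)-g(x,u')|\le\eta\,|u-u'|$.
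- **(A3)** $f\le L_\xi$, and $|f(z)-f(z')|\le L_\xi|z-z'|^s$ for all real $z\ne z'$.

For $s=0$, (A3) says exactly that the noise has an $L_\xi$-Lipschitz distribution function. The case $\eta=s=0$ is therefore the model of [1], with valuations in $[0,1]$.

### 2.3 Expected revenue and the regret benchmark

Let $q(x,p)=\mathbb E_uD(p-g(x,u))$ and $\pi(x,p)=p\,q(x,p)$. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{p\in[0,1]}\pi(x_t,p)-\pi(x_t,p_t)\Big).$$

The oracle knows $g$ and $f$ but does not see $u_t$. Regret thus measures the cost of learning, and excludes the value of the discarded information.

Throughout, $\alpha=m/\beta$. The positive constants $c,C$ may change from line to line. They may depend on the model parameters, but never on $T$.

### 2.4 Discussion: the omission as metric error

Give $\mathcal X\times[0,1]$ the metric $\rho^\star=\rho(x,x')+(\eta/L_g)^{1/\beta}|u-u'|$. On this latent space, $g$ is $(2L_g,\beta)$-Hölder and the noise is exactly shared. The seller's distance differs from $\rho^\star$ by at most $(\eta/L_g)^{1/\beta}$. This is the kind of metric error considered in Section 7.2 of [1], held at a fixed level.

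## 3 From pooled demand to pooled price comparisons

When $\eta>0$, the curves $q(x,\cdot)$ need not be translates of one another, so there is no common demand curve to pool. The following structure remains. Put $L=\max\{2L_gL_\xi,3L_\xi\}$.

**Lemma 1 (Mixed smoothness).** *Under (A1) and (A3), for all contexts $x,x'$ and prices $p\ne p'$,*

$$\big|[\pi(x,p)-\pi(x,p')]-[\pi(x',p)-\pi(x',p')]\big|\le L\,\rho(x,x')^\beta|p-p'|^s.\tag{1}$$

*Moreover, each $x$ has an optimal price $p^*\in(0,1)$ such that*

$$\pi(x,p^*)-\pi(x,p)\le L(p^*-p)^{1+s}\qquad(0\le p\le p^*).\tag{2}$$

*Proof.* We have

$$\Delta(p):=q(x,p)-q(x',p)=\mathbb E_u\int_{g(x',u)}^{g(x,u)}f(p-z)\,dz.$$

Hence both $\sup|\Delta|$ and the $s$-Hölder constant of $\Delta$ are at most $L_\xi L_g\rho(x,x')^\beta$. The left side of (1) equals $|p\Delta(p)-p'\Delta(p')|$, which is at most $|\Delta(p)-\Delta(p')|+|p-p'|\,|\Delta(p')|$. This proves (1).

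Revenue is nonnegative and vanishes at prices $0$ and $1$, so it has an interior maximizer $p^*$. For $s=0$, (2) holds because $q$ is nonincreasing in $p$. For $s>0$, the derivative $q+p\,\partial_pq$ is $s$-Hölder on $[0,1]$ with constant $3L_\xi$, and it vanishes at $p^*$. Integrating gives (2). ∎

By (1), a comparison of two prices at distance $\lambda$ stays accurate to within $h$ on any cell with $L\,\mathrm{diam}^\beta\lambda^s\le h$. There are many comparisons between close prices, but each needs repeating in only a few cells.

## 4 The policy: a price tournament over nested context cells

### 4.1 Nodes of the tournament

Fix an integer $K\ge1$, and put $h=2^{-K}$ and $J=\lceil K/(1+s)\rceil$. The *grid prices* are the multiples of $2^{-J}$ in $[0,1)$.

For $0\le j<J$, choose a partition $\mathcal P_j$ of $\mathcal X$ such that

$$L\,\mathrm{diam}(A)^\beta\,2^{-js}\le h\quad(A\in\mathcal P_j),\qquad|\mathcal P_j|\le C(h2^{js})^{-\alpha}.\tag{3}$$

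We require that $\mathcal P_j$ refine $\mathcal P_{j+1}$, with $\mathcal P_J=\{\mathcal X\}$. Cells therefore grow with $j$.

To construct these partitions, take minimal $2^{-i}$-covers down to a sufficiently fine scale. Link each context to its nearest center in the finest cover, and each center to its nearest center in the next coarser cover. Contexts with a common ancestor at scale $2^{-i}$ form a cell of diameter at most $4\cdot2^{-i}$. For each $j$, use the coarsest scale at which this bound implies the first condition in (3).

A *node* at level $j$ is a pair $v=(A,I)$, where $A\in\mathcal P_j$ and $I\subseteq[0,1)$ is a half-open dyadic interval of length $2^{-j}$. Its *height* is $J-j$. Nodes at level $0$ are *roots*. Nodes at level $J$ are *leaves*, and each contains one grid price.

For $j<J$, the children of $(A,I)$ are $(A',I^-)$ and $(A',I^+)$. Here $I^\pm$ are the halves of $I$, and $A'$ is the cell of $\mathcal P_{j+1}$ containing $A$. A child may have many parents, and this is how data are shared.

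Each node stores three things:

- a *stage* $k(v)\in\{0,\dots,K\}$;
- a *champion* $w(v)$, which is a grid price in $I$;
- the set of its children that it regards as *live*.

Leaves have stage $K$. Every other node starts at stage $0$, with an arbitrary champion and both children live.

### 4.2 One round

1. Let $v$ be the root whose cell contains $x_t$, and let $k=k(v)$. If $k=K$, post $w(v)$ and end the round.
2. While $v$ has a live child of stage $k$, replace $v$ by such a child.
3. Play one round of the stage-$k$ *duel* at $v$. When this duel first starts, fix its contenders $p^-,p^+$ as the champions of the two children. If only one child is live, use its champion for both. Draw a fair sign $\sigma$, post $p^\sigma$, and record $Z=2\sigma p^\sigma o_t$.
4. Put $\delta=2^{-k-1}$. The duel ends once it has $n_k=\lceil24\delta^{-2}\log T\rceil$ records. Let $\bar Z$ be their average, and update $v$ as follows.
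   - Set $w(v)=p^+$ if $\bar Z\ge0$, and $w(v)=p^-$ otherwise.
   - If both children are live and $|\bar Z|>2J\delta$, remove the loser's node from the live set of $v$.
   - Set $k(v)=k+1$.

By induction, a live child never has a lower stage than its parent. Consequently, the contenders of a stage-$k$ duel come from nodes of stage at least $k+1$. Once the cell of $x_t$ is located, a round visits at most $J$ nodes.

## 5 Main theorems: the optimal exponent and how to read it

Define

$$d_s=\max\Big\{\alpha,\ \frac{\alpha+1}{1+s}\Big\},\qquad\kappa_s=\frac{d_s+1}{d_s+2}.$$

This agrees with the formula in the abstract.

**Theorem 1 (Upper bound).** *Assume (A1), (A3) and the covering bound, and let $T\ge2$. Run the tournament with $K=\lceil(\log_2T)/(d_s+2)\rceil$. For any adaptive context sequence, with probability at least $1-1/T$,*

$$R_T\le C\,T^{\kappa_s}\log^4T.$$

*The policy uses the metric space and $m,\beta,s,L,T$, but not $g$, $f$ or $\eta$. The constant $C$ does not depend on $\eta$.*

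Call a probability measure $\mu$ on $\mathcal X$ *$m$-regular* if $c_1r^m\le\mu(B(x,r))\le C_1r^m$ for all $x$ and all $0<r\le1$. The uniform law on $[0,1]^m$ is an example. The existence of such a measure implies the covering bound.

**Theorem 2 (Lower bound with known noise).** *There is an absolute constant $L_*$ with the following property. Let $L_\xi\ge L_*$ and $\eta>0$, and let the contexts be i.i.d. from an $m$-regular measure.*

*(a) For every sufficiently large $T$, there is a density $f$ satisfying (A3) such that every policy, even one that knows $f$, has*

$$\mathbb ER_T\ge c\,T^{\kappa_s}$$

*for some $g$ satisfying (A1) and (A2).*

*(b) A single continuous density satisfying (A3) works for all sufficiently large $T$, with the bound $c\,T^{\kappa_s}/\log^4T$.*

The next statement is an elementary application of noisy bisection. We include it to isolate the effect of the omitted feature.

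**Proposition 3 (Known noise and no omission).** *Assume (A1), (A3) and the covering bound. If $\eta=0$ and $f$ is known, some policy has $\mathbb ER_T\le C\,T^{(m+\beta)/(m+2\beta)}\log T$ for every context sequence.*

**Interpreting the exponent.** For fixed $\eta>0$, Theorems 1 and 2 give three regimes.

| Noise density | Optimal exponent |
|---|---|
| bounded ($s=0$), even if continuous | $\dfrac{m+2\beta}{m+3\beta}$ |
| $s$-Hölder, $0<s<\beta/m$ | $\dfrac{m+(2+s)\beta}{m+(3+2s)\beta}$ |
| $s$-Hölder, $\beta/m\le s\le1$ | $\dfrac{m+\beta}{m+2\beta}$ |

For $m=\beta=1$, the exponents at $s=0,\frac12,1$ are $\frac34,\frac7{10},\frac23$. The larger the intrinsic dimension, the less smoothness is needed to reach the last row.

**The value of knowing the noise.** The upper bound is for unknown noise and the lower bound is for known noise. Once a feature is omitted, learning the shared noise law therefore cannot improve the worst-case exponent. By Proposition 3, a seller who knows that law would beat the first two rows if nothing were omitted.

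**Consequence for the original model.** Theorem 1 includes $\eta=0$, and its proof does not use $y_t\ge0$. It thus improves the exponent of [1, 2] in their own model whenever the noise density is Hölder of a known positive order.

## 6 Proofs: shared comparisons and focused perturbations

### 6.1 Proof of Theorem 1

Write $\Pi(x,I)$ for the largest value of $\pi(x,p)$ over grid prices $p\in I$.

**Step 0: the good event.** Given the past and $x_t$, a record $Z\in[-2,2]$ has mean $\pi(x_t,p^+)-\pi(x_t,p^-)$. Order the duels by starting time; there are at most $T$ of them. Apply the Azuma–Hoeffding inequality to the centered records of each duel, padded with zeros if the duel is unfinished. Their average exceeds $\delta$ in absolute value with probability at most $2e^{-n_k\delta^2/8}\le2T^{-3}$.

With probability at least $1-1/T$, no duel has such a deviation, and we work on this event. We have $h\le\delta$. So by (1) and (3), every completed duel at a node $(A,I)$ satisfies

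$$\big|\bar Z-[\pi(x,p^+)-\pi(x,p^-)]\big|\le2\delta\qquad\text{for all }x\in A.\tag{4}$$

**Step 1: three invariants.** Let $v=(A,I)$ have height $H$ and current stage $k$. We claim that for all $x\in A$:

- (i) $\Pi(x,I)-\pi(x,w(v))\le2H\,2^{-k}$;
- (ii) if $H\ge1$, some live half $I'$ has $\Pi(x,I')=\Pi(x,I)$;
- (iii) every live half $I'$ has $\Pi(x,I)-\Pi(x,I')\le4J\,2^{-k}$.

These hold for leaves. They hold at stage $0$ because revenue lies in $[0,1]$. The state of $v$ changes only when one of its duels ends, so we argue by induction over these times.

Suppose the stage-$k$ duel ends, with $\delta=2^{-k-1}$. Each contender was the champion of a child of stage at least $k+1$, whose cell contains $A$. By (i), the contender falls short of the best grid price in its half by an amount in $[0,2(H-1)\delta]$.

By (ii), the better contender at $x$ is within $2(H-1)\delta$ of $\Pi(x,I)$. By (4), the declared winner loses at most a further $2\delta$. This proves (i) at stage $k+1$.

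If only one child was live, (ii) is unchanged and implies (iii). If both were live, then

$$\big|\bar Z-[\Pi(x,I^+)-\Pi(x,I^-)]\big|\le2\delta+2(H-1)\delta\le2J\delta.$$

A removed half is therefore worse than the other half at every $x\in A$. If neither half is removed, their values differ by at most $4J\delta$. In both cases (ii) and (iii) hold at stage $k+1$.

**Step 2: the cost of a round.** Consider a round of a stage-$k$ duel. The descent passes only through nodes of stage $k$ whose cells contain $x_t$. Counting the last step into the contender's half, it makes at most $J$ moves, each into a live half. By (iii) and (i),

$$\Pi(x_t,[0,1))-\pi(x_t,p_t)\le4J^22^{-k}+J2^{-k}\le5J^22^{-k}.$$

A node holds at most one duel per stage. All its duels together therefore lose at most

$$\sum_{k<K}5J^22^{-k}n_k\le CJ^2h^{-1}\log T$$

against the best grid price. A round without a duel loses at most $2Jh$, by (i). The grid itself costs at most $L2^{-J(1+s)}\le Lh$ per round, by (2).

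**Step 3: counting nodes.** For $j<J$ we have $2^j\le h^{-1/(1+s)}$. By (3), the number of non-leaf nodes is

$$\sum_{j<J}2^j|\mathcal P_j|\le Ch^{-\alpha}\sum_{j<J}2^{j(1-s\alpha)}\le CJ\,h^{-\alpha-(1-s\alpha)_+/(1+s)}=CJ\,h^{-d_s}.$$

Hence $R_T\le C\big(JTh+J^3h^{-1-d_s}\log T\big)$. Since $h\asymp T^{-1/(d_s+2)}$ and $J\le C\log T$, the theorem follows. ∎

### 6.2 Proof of Theorem 2

Put $\ell=\min\{\eta/2,\,1/100\}$. For an $\ell$-periodic function $G$, write $\langle G\rangle$ for its mean and $\hat G(n)$ for its Fourier coefficients.

**Step 0: bounded patterns with a flat spectrum.** Define polynomials in $\zeta$ by

$$U_0=W_0=1,\qquad U_{j+1}=U_j+\zeta^{2^j}W_j,\qquad W_{j+1}=U_j-\zeta^{2^j}W_j.$$

On the unit circle, $|U_j|^2+|W_j|^2=2^{j+1}$ by the parallelogram law. With $M=2^j$, the coefficients $r_0,\dots,r_{M-1}$ of $U_j$ are signs. Set

$$P_j(z)=M^{-1/2}\sum_{n=M}^{2M-1}r_{n-M}\cos(2\pi nz/\ell).$$

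Each $P_j$ is even and has mean zero. Moreover,

$$|P_j|\le\sqrt2,\qquad|P_j'|\le18M/\ell,\qquad\langle P_jP_k\rangle=\tfrac12\mathbf 1\{j=k\},$$

where the middle bound is Bernstein's inequality.

Given weights $b_j\ge0$ with $\sum_{j\ge1}b_j\le1$, define the *ripple*

$$\psi=\ell\sum_{j\ge1}b_j2^{-js}P_j.$$

It is continuous, even and periodic, and $|\psi|\le\sqrt2\,\ell$. Since $|P_j(z)-P_j(z')|\le18(2^j|z-z'|/\ell)^s$, its $s$-Hölder constant is at most $18$. No constant below depends on the weights.

**Step 1: a noise law with flat revenue.** For $z>-\ell$, let

$$S_0(z)=\frac{\ell}{10}\sum_{k\ge1}(z+k\ell)^{-2},\qquad S(z)=S_0(z)-\int_0^z\psi.$$

The integral term is odd and periodic, so it has mean zero. Its absolute value is below $2\cdot10^{-4}$. Integrating the series term by term gives

$$\frac1\ell\int_{p-\ell}^pS(z)\,dz=\frac1{10p}\qquad(p>0).\tag{5}$$

Comparison with integrals gives

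$$S_0(z)\ge\frac1{10(z+\ell)},\qquad-S_0'(z)\ge\frac1{10(z+\ell)^2},\qquad|S_0^{(k)}(z)|\le\frac{k!}{10z^{k+1}},$$

the last for $z>0$ and $k\ge0$. Consequently:

- $S>2$ on $(-\ell,0.03]$, $S(0.9)<1/8$, and $S>0$ on $(-\ell,1]$;
- $S'\le-1/10$ on $[0.03,0.9]$;
- $1/5\le S\le1/2$ on $[0.25,0.45]$.

Fix a smooth function $\Gamma$ that equals $0$ on $(-\infty,1/8]$, equals $1$ on $[2,\infty)$, and increases strictly in between. Choose it so that $\Gamma(v)\le v$ for $v\ge0$, with equality on $[1/5,1/2]$. Define $D=\Gamma\circ S$ on $[0.03,0.9]$, with $D=1$ to the left and $D=0$ to the right.

This is a survival function. Its density

$$f=\Gamma'(S)\,(-S_0'+\psi)$$

is continuous and satisfies (A3) with an absolute constant $L_*$. Its support is $[z_-,z_+]$, where $S(z_-)=2$ and $S(z_+)=1/8$.

Let $q_0(p)=\ell^{-1}\int_0^\ell D(p-z)\,dz$ be the demand when $g(x,u)=\ell u$. We have $D\le S$ on $(-\ell,1]$, with equality on $[0.25,0.45]$. By (5),

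$$p\,q_0(p)\le\tfrac1{10}\ \text{ on }[0,1],\qquad\text{with equality on }[0.26,0.45].\tag{6}$$

**Step 2: perturbing the effect of the omitted feature.** Fix an index $j$ whose weight $b=b_j$ is at least $1/(j(j+1))$, and put $M=2^j$. Fix a smooth nonzero function $\chi$ with values in $[0,1]$ and support in $[\ell/4,3\ell/4]$. For $\tau\in[0,1]$ and $\theta\in[0,\ell)$, let

$$F_{\tau,\theta}(z)=\frac{z-\tau\epsilon\,\chi(z)P_j(z-\theta)}{\ell},\qquad0\le z\le\ell.$$

We take $0<\epsilon\le c/M$, so that $F_{\tau,\theta}'\ge1/(2\ell)$. Then $F_{\tau,\theta}$ is a distribution function on $[0,\ell]$, and its inverse is $2\ell$-Lipschitz.

Suppose $g(x,\cdot)=F_{\tau,\theta}^{-1}$. Valuations then lie in $[0,1]$, and integration by parts gives

$$q(x,p)=q_0(p)+\tau\phi_\theta(p),\qquad\phi_\theta(p)=\frac\epsilon\ell\int_0^\ell f(p-z)\chi(z)P_j(z-\theta)\,dz.$$

The next lemma shows that $\phi_\theta$ has a high peak on average, although it is small in mean square at every fixed price.

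**Lemma 2 (Focusing).** *Let $\theta$ be uniform on $[0,\ell)$. There is a constant $j_0$ such that for $j\ge j_0$ and every price $p$,*

$$\mathbb E_\theta\phi_\theta(p)=0,\qquad\mathbb E_\theta\phi_\theta(p)^2\le C\epsilon^2M^{-1-2s},\qquad|\phi_\theta(p)|\le C\epsilon M^{-s},\tag{7}$$

*while*

$$\mathbb E_\theta\max_{0.26\le p\le0.45}p\,\phi_\theta(p)\ge c\,b\,\epsilon M^{-s}.\tag{8}$$

*Moreover, $q_0(p)+\tau\phi_\theta(p)\in[c,1-c]$ whenever $\phi_\theta(p)\ne0$.*

*Proof.* For periodic $G$, put $\|G\|_M^2=\sum_{M\le|n|<2M}|\hat G(n)|^2$. The Fourier coefficients of $P_j$ have modulus $1/(2\sqrt M)$ on this band and vanish elsewhere. So the function

$$\theta\mapsto\langle G\,P_j(\cdot-\theta)\rangle$$

has mean zero and mean square $\|G\|_M^2/(4M)$. By Cauchy–Schwarz, its absolute value is at most $\|G\|_M$.

On the band, $|e^{2\pi in/(3M)}-1|^2\ge3$. Parseval's identity therefore gives

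$$3\|G\|_M^2\le\sup_z\big|G\big(z+\tfrac{\ell}{3M}\big)-G(z)\big|^2.$$

Let $G$ be the periodic extension of $f(p-z)\chi(z)$. It is bounded and $s$-Hölder, uniformly in $p$. Thus $\|G\|_M\le CM^{-s}$, which proves (7).

For (8), choose a multiple $p_0$ of $\ell$ in $[0.30,0.31]$. For $\theta,z\in[0,\ell]$, the point $p_0+\theta-z$ lies inside the interval where $D=S$. Since $\psi$ is even and periodic,

$$f(p_0+\theta-z)=-S_0'(p_0+\theta-z)+\psi(z-\theta).$$

The second term contributes exactly

$$\epsilon\langle\chi\rangle\langle\psi P_j\rangle=\tfrac12\langle\chi\rangle\,\ell\,b\,\epsilon M^{-s}$$

to $\mathbb E_\theta\phi_\theta(p_0+\theta)$. For each $\theta$, the first term times $\chi$ extends to a periodic function with uniformly bounded second derivative. Its band norm is at most $CM^{-2}$, so it contributes at most $C\epsilon M^{-2}$ in absolute value.

Use the price $p_0+\theta$ when $\phi_\theta(p_0+\theta)\ge0$, and the price $p_0$ otherwise. This shows that the maximum in (8) is at least $p_0\phi_\theta(p_0+\theta)-p_0|\phi_\theta(p_0)|$. By (7), its mean is at least

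$$p_0\,\epsilon M^{-s}\big(cb-CM^{s-2}-CM^{-1/2}\big).$$

Since $b\ge1/(j(j+1))$ and $M=2^j$, this proves (8) for $j\ge j_0$.

Finally, $\phi_\theta(p)\ne0$ forces $z_-+\ell/4\le p\le z_++3\ell/4$. Under $F_{\tau,\theta}$, the level exceeds $7\ell/8$ with probability $1/8$. A sale then has probability at least

$$D(z_+-\ell/8)\ge\Gamma(1/8+\ell/80)>0.$$

The level is below $\ell/8$ with probability $1/8$. A sale then has probability at most

$$D(z_-+\ell/8)\le\Gamma(2-\ell/80)<1.$$

This proves the last claim. ∎

**Step 3: an independent phase in each neighborhood.** Put $r=(6\epsilon/L_g)^{1/\beta}$, and suppose $r\le1/2$. Take a maximal $2r$-separated set $x^1,\dots,x^N$. The open balls $B_i=B(x^i,r)$ are disjoint. Their doubles cover $\mathcal X$, so $N\ge cr^{-m}$. Define

$$\tau_i(x)=\big(1-(\rho(x,x^i)/r)^\beta\big)_+,\qquad\bar\tau=\sum_i\int\tau_i\,d\mu.$$

Since $\tau_i\ge1-2^{-\beta}$ on $B(x^i,r/2)$, we have $\bar\tau\ge c$.

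Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[0,\ell)$. Set $g(x,\cdot)=F^{-1}_{\tau_i(x),\theta_i}$ on $B_i$, and $g(x,u)=\ell u$ outside the balls. Condition (A2) holds because $2\ell\le\eta$.

To check (A1), fix $x$ and $x'$. Each $\tau_i$ changes by at most $(\rho(x,x')/r)^\beta$ between them, and at most two of the $\tau_i$ change. The two distribution functions therefore differ by at most $2\sqrt2\,\epsilon(\rho(x,x')/r)^\beta/\ell$. Their inverses differ by at most

$$4\sqrt2\,\epsilon\,(\rho(x,x')/r)^\beta\le L_g\,\rho(x,x')^\beta.$$

**Step 4: the seller cannot find the phases.** We bound the regret averaged over the phases, so we may assume the policy is deterministic. By (6) and (8), the oracle's average revenue per round is at least

$$\tfrac1{10}+c\,\bar\tau\,b\,\epsilon M^{-s}.$$

Write $p_t(x)$ for the price the policy would post at context $x$, given the history before round $t$. Since $x_t$ is independent of that history and of the phases, (6) bounds the seller's average revenue by

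$$\tfrac1{10}+\sum_i\int\tau_i(x)\,\mathbb E\big[p_t(x)\,\phi_{\theta_i}(p_t(x))\big]\,\mu(dx).\tag{9}$$

For fixed phases, let $\mathbb P$ be the law of the full history. Let $\mathbb P^{-i}$ be its law when $\tau_i$ is replaced by zero. The latter does not depend on $\theta_i$. So if the $i$th expectation in (9) were computed under $\mathbb P^{-i}$, it would average to zero by (7).

For Bernoulli laws, $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$. The chain rule and the last claim of Lemma 2 give

$$\mathrm{KL}(\mathbb P^{-i}\,\|\,\mathbb P)\le C\sum_{t=1}^T\mathbb E^{-i}\big[\mathbf 1\{x_t\in B_i\}\,\phi_{\theta_i}(p_t)^2\big].$$

We have $\mu(B_i)\le C\epsilon^\alpha$. By (7), the average of this divergence over the phases is at most $CT\epsilon^{2+\alpha}M^{-1-2s}$.

Changing the measure from $\mathbb P^{-i}$ to $\mathbb P$ changes the $i$th expectation in (9) by at most $C\epsilon M^{-s}$ times their total variation distance. Pinsker's and Jensen's inequalities now give

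$$\mathbb ER_T\ge T\,\bar\tau\,\epsilon M^{-s}\Big(cb-C\sqrt{T\epsilon^{2+\alpha}M^{-1-2s}}\Big).\tag{10}$$

Some choice of phases has expected regret at least this average.

**Step 5: choosing the scales.** Let $c'>0$ be a sufficiently small constant.

*Case $s\alpha\ge1$.* Take $j=j_0$ and $\epsilon=c'T^{-1/(\alpha+2)}$. Then $M$ and $b$ are of constant order, and (10) gives

$$\mathbb ER_T\ge cT^{(\alpha+1)/(\alpha+2)}=cT^{\kappa_s}.$$

*Case $s\alpha<1$.* Let $M$ be the smallest power of two with $M^{\alpha+3+2s}\ge T$, and take $\epsilon=c'b/M$. The square root in (10) is at most $c'b$, so

$$\mathbb ER_T\ge c\,b^2\,TM^{-1-s}\ge c\,b^2\,T^{(\alpha+2+s)/(\alpha+3+2s)}=c\,b^2\,T^{\kappa_s}.$$

In both cases, the conditions $j\ge j_0$, $\epsilon\le c/M$ and $r\le1/2$ hold for large $T$.

For part (a), put all the weight on the chosen index, so that $b=1$. For part (b), use $b_j=1/(j(j+1))$ for every $j\ge1$. The density then does not depend on $T$, and $b^2\ge c/\log^4T$. ∎

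### 6.3 Proof of Proposition 3

**Step 1: overestimating the level is detectable.** The levels $v$ for which $v+\xi\in[0,1]$ almost surely form a known interval of length at most one. On this interval, let $V(v)=\max_p pD(p-v)$, with maximizer $p(v)$.

The price $1/(2L_\xi)$ sells with probability at least $1/2$. Hence $V(v)\ge\lambda:=1/(4L_\xi)$, and $p(v)$ sells with probability at least $\lambda$. For $v\le v'$, posting $p(v)+v'-v$ at level $v'$ shows that $V(v')-V(v)\ge\lambda(v'-v)$. Therefore

$$D(p(v')-v')-D(p(v')-v)\ge V(v')-V(v)\ge\lambda(v'-v).\tag{11}$$

**Step 2: bisection in each cell.** Partition $\mathcal X$ into $O(h^{-\alpha})$ cells, on each of which $g$ varies by at most $h$. Each cell keeps an interval containing all its levels, starting from the known one. Let $v$ be the midpoint and $w$ the width of this interval. The seller posts $p(v)$, which loses at most $L_\xi w$ per round.

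While $w\ge8h$, the cell collects $\lceil Cw^{-2}\log T\rceil$ outcomes at this price. With probability at least $1-1/T$, every such purchase rate is within $\lambda w/10$ of the average of its conditional means. There are then two cases.

- If the rate is below $D(p(v)-v)-\lambda w/8$, some level in the cell is below $v$. Discard the top eighth of the interval.
- Otherwise, (11) shows that some level in the cell exceeds $v-w/4$. Discard the bottom eighth.

Both updates are valid because $h\le w/8$. The widths decrease geometrically, so the tests cost at most $Ch^{-1}\log T$ per cell. The total regret is at most $C(Th+h^{-1-\alpha}\log T)$. Taking $h=T^{-1/(\alpha+2)}$ completes the proof. ∎

## 7 Extensions and limitations: other sources of mixed smoothness

The proof of Theorem 1 uses the valuation model only through (1) and (2). We note two further cases in which these hold, with a different constant $L$.

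### 7.1 (a) Uniform noise

The default noise in Section 8 of [1] is uniform, so its density has jumps. Suppose that $f$ has finite total variation $V_f$, and that $g(x,u)$ has a density bounded by $\Lambda$ for each $x$.

By (A1), the distribution functions $F_x$ of $g(x,u)$ satisfy $\|F_x-F_{x'}\|_\infty\le\Lambda L_g\rho(x,x')^\beta$. Also,

$$\Delta(p)=\int f(p-z)(F_{x'}-F_x)(z)\,dz,\qquad\int|f(z+t)-f(z)|\,dz\le V_f|t|.$$

So both $\sup|\Delta|$ and the Lipschitz constant of $\Delta$ are $O(\rho(x,x')^\beta)$, and $\partial_pq$ is $\Lambda V_f$-Lipschitz. The proof of Lemma 1 then applies with $s=1$, and the regret is $\tilde O(T^{\kappa_1})$.

### 7.2 (b) Context-dependent dispersion

Let $y=g(x,u)+\sigma(x)\xi$. Suppose $g$ is bounded, and $\sigma$ is $\beta$-Hölder with values in $[\sigma_0,1]$ for some $\sigma_0>0$. The derivatives of $D((p-g)/\sigma)$ in $p$, $g$ and $\sigma$ are bounded and $s$-Hölder in $p$. Changing $g$ and $\sigma$ one at a time in the proof of Lemma 1 gives (1), and (2) follows as before. Heteroskedasticity of this form therefore leaves the exponent of Theorem 1 unchanged.

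### 7.3 Limitations

The constant in Theorem 2, the horizon from which it applies, and the hard noise law all depend on $\eta$. The hard instances have nearly flat revenue, so the theorem does not apply to classes with a curvature condition. The upper and lower bounds differ by logarithmic factors, and the policy must be told the smoothness parameters.

## 8 Conclusion: implications for lossy embeddings and open problems

Once a feature is omitted, the Intrinsic-VAPE exponent cannot be improved for bounded noise densities, even if the seller is given the noise law. For Hölder densities it can be improved to exactly $\kappa_s$. The gain comes from sharing comparisons between nearby prices across contexts, which remains possible when there is no common demand curve to share.

**Open problem I: vanishing omission.** For known noise and $s<\beta/m$, the exponent jumps at $\eta=0$. The joint dependence on $\eta$ and $T$ would show how quickly a representation must improve to keep the faster rate.

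**Open problem II: smoother noise in very low dimension.** In the case $s\alpha\ge1$, the hard density of Theorem 2(a) is fixed and infinitely differentiable. Smoothness beyond a Lipschitz density therefore cannot improve the exponent when $m\ge\beta$. The exponent for $m<\beta$ and $s>1$ is not determined here.
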